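# Reuse in Semiring Turing Machines: A Dichotomy for Commutative and for Cancellative Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badia, Droste, Eiter, Kiesel, Noguera and Paul proved a Fagin theorem and several completeness results for the class $\mathrm{NP}_\infty(\mathcal R)$ of functions computed by polynomial-time Semiring Turing Machines (SRTMs). By design, these machines cannot reuse the results of partial computations. We determine what this restriction costs when $\mathcal R$ is commutative or additively cancellative; the second case includes all rings. If such a semiring satisfies an identity $x^a=x^b$ with $1\le a<b$, then polynomially many rounds of reuse can be simulated in polynomial time. Otherwise, an explicit function with linear-size circuits needs $2^n-1$ steps.

For these semirings, the same identity decides whether the Fagin theorem extends to weighted recursion. For commutative semirings, it also decides whether the completeness theorem for conjunctive queries extends to nonrecursive Datalog with bounded head arity, and whether the Cook–Levin reduction can have quasilinear rather than essentially quadratic size. The criterion fails for general semirings: the exponential lower bound holds over a seven-element semiring with $x^2=x^3$.

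## 1 Introduction

**Background and Motivation.** Semiring Turing Machines were introduced by Eiter and Kiesel [7] and revised by Badia et al. [1]. An SRTM receives semiring values in its input and may use them as transition weights. Badia et al. show that weighted existential second-order logic captures the resulting class $\mathrm{NP}_\infty(\mathcal R)$ over ordered structures. For commutative $\mathcal R$, they show that $\mathrm{SAT}(\mathcal R)$ and the evaluation of unions of conjunctive queries are complete for it.

One requirement behind the model is that a computed value cannot be stored and read several times. The reason given in [1, Section 3] is that repeated squaring would produce numbers such as $2^{2^n}$. This requirement limits how far the results can be improved. Classically, existential second-order logic subsumes fixed-point logic, and conjunctive queries stay in NP when views of bounded arity are added. In both cases one guesses the intermediate results and checks them. An SRTM has no instruction for comparing a guess with a semiring value, so it is not even clear when it can evaluate a circuit.

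Over $\mathbb N$, the growth of values settles the matter. Growth says nothing about finite or locally finite semirings. It also leaves open whether well-chosen constants can shorten a computation over a less familiar semiring.

**Our contribution.** We define a class $\mathrm{NP}^*_\infty(\mathcal R)$ by running an SRTM polynomially many times, with each result available to all later rounds. Call $\mathcal R$ *uniformly periodic* if it satisfies an identity $x^a=x^b$ with $1\le a<b$. For every commutative or additively cancellative semiring we prove the following dichotomy (Theorem 5).

- If $\mathcal R$ is uniformly periodic, then $\mathrm{NP}^*_\infty(\mathcal R)=\mathrm{NP}_\infty(\mathcal R)$.
- Otherwise, every SRTM that evaluates the $n$-th Zimin word, a product of $2^n-1$ factors, has a run that reads at least $2^n-1$ input values. No choice of constants saves even one factor.

The main work lies in the lower bound for arbitrary commutative semirings and in the simulation for noncommutative rings. Section 6 derives exact limits on extending the Fagin theorem of [1] and, in the commutative case, its completeness theorems for queries and for $\mathrm{SAT}(\mathcal R)$.

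The hypothesis on $\mathcal R$ cannot simply be dropped. The lower bound also holds over a uniformly periodic semiring with seven elements (Theorem 8). For a certain semiring with 62 elements, settling whether reuse helps would either put P into nonuniform $\mathrm{NC}^1$ or separate P from P-uniform $\mathrm{NC}^1$ (Theorem 9).

**Related Work.** Valiant [18] expressed circuits of polynomial degree as exponential sums of formulas. Malod [12] studied the analogous classes of unbounded degree and obtained transfer theorems in positive characteristic. These results concern formal polynomials, whose degree cannot drop, whereas SRTMs compute functions. Over the Boolean semiring, the simulation of circuits is the familiar inclusion of monotone P in monotone NP [10]. Ganardi et al. [8] classify circuit evaluation over finite semirings for algorithms that can inspect values. The $K$-Turing machines of Barlag et al. [2] can both inspect and reuse values. We know of no earlier classification of the semirings over which SRTMs can simulate reuse.

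Our proofs borrow several ideas. Lemma 14 is Shirshov's lemma [17], with an argument that can be found in Belov and Kharitonov [4]. The radical of a finitely generated ring with a polynomial identity is known to be nilpotent [5]; we need, and prove for our rings, a bound that is polynomial in the number of generators. Lemma 17 is in the spirit of Lewin's triangular representations [11] and the expansions of Cuntz and Quillen [6]. Theorem 8 adapts a known property of Zimin words in the Brandt monoid; see [16] and [15, Lemma 3.1]. Theorem 9 uses the simulation of circuits by group words [13, 3].

## 2 Technical Preliminaries

As in [1], a semiring $\mathcal R=(R,\oplus,\otimes,0,1)$ has $0\ne1$ and need not be commutative. In calculations we write $+$ and juxtaposition. A natural number $k$ also denotes the sum of $k$ ones.

**Definition 1.** $\mathcal R$ is *cancellative* if $x+z=y+z$ implies $x=y$. It is *uniformly periodic* if there are $1\le a<b$ such that $x^a=x^b$ for all $x\in R$.

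Finite semirings, bounded distributive lattices and matrix rings over Boolean rings are uniformly periodic. The natural numbers, the tropical semiring and infinite fields are not. Neither is the Łukasiewicz semiring $([0,1],\max,\max(0,x+y-1),0,1)$, although all its finitely generated subsemirings are finite.

An *SRTM* [1, Definitions 2–5] is a nondeterministic one-tape machine with input in $(\Sigma\cup R)^*$. A cell holding an input value initially shows a placeholder symbol. The symbol may be overwritten, but the value stays in the cell. The weight of a transition is either one of finitely many constants or the value in the current cell; in the second case the transition *reads* that value. The output is the sum, over all runs, of the product of the weights in their order of occurrence. $\mathrm{NP}_\infty(\mathcal R)$ is the class of functions computed in polynomial time.

The *pattern* of an input is obtained by replacing its values by placeholders. The set of runs depends only on the pattern. We describe SRTMs as nondeterministic algorithms that can *emit* a constant or an input value as the next factor. A run is discarded by emitting $0$.

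A *polynomial over $\mathcal R$* is a finite sum of monomials $c_0x_{i_1}c_1\cdots x_{i_k}c_k$ with $c_j\in R$. Its *degree* is the largest such $k$. Each run contributes one monomial, which gives the following.

**Lemma 2.** *If every run on a given pattern reads at most $d$ input values, counted with repetition, then on that pattern the output is given by a polynomial of degree at most $d$ in the input values.*

$\mathrm{SAT}(\mathcal R)$ asks for the value of a closed formula built from semiring values and propositional literals by $\oplus$, $\otimes$ and sums over propositional variables. A *Karp s-reduction* is a polynomial-time many-one reduction that sees only names for semiring values. Finitely many names denote fixed constants, and the reduction must be correct for all values of the other names [1, Definition 16].

## 3 Semiring Turing Machines with Reuse

We lift the restriction on reuse by appending results to the input. The machine still cannot inspect any value.

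**Definition 3 (Reuse).** A function $f\colon(\Sigma\cup R)^*\to R$ is in $\mathrm{NP}^*_\infty(\mathcal R)$ if there are $g\in\mathrm{NP}_\infty(\mathcal R)$ and a polynomial $s\ge1$ such that $f(w)=y_{s(|w|)}$, where
$$y_j=g(w\,\#\,y_1\cdots y_{j-1})\qquad(j\ge1).$$
Here $\#$ is a new letter and each $y_i$ occupies one cell. We say that $\mathcal R$ *admits reuse* if $\mathrm{NP}^*_\infty(\mathcal R)=\mathrm{NP}_\infty(\mathcal R)$.

A round may just copy the last result, so $s$ only needs to be an upper bound on the number of rounds. The class contains the evaluation of arithmetic circuits of arbitrary degree. A single round may also compute an exponentially large sum.

**Example 4 (Zimin words).** Let $Z_0=1$ and $Z_j=Z_{j-1}x_jZ_{j-1}$. Thus $Z_3=x_1x_2x_1x_3x_1x_2x_1$, and $Z_n$ has length $2^n-1$. The function
$$\mathrm{Zim}\colon R^*\to R,\qquad (r_1,\dots,r_n)\mapsto Z_n(r_1,\dots,r_n)$$
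has circuits with at most $2n$ multiplications and belongs to $\mathrm{NP}^*_\infty(\mathcal R)$.

## 4 A Dichotomy for $\mathrm{NP}^*_\infty(\mathcal R)$

The following is our main result. All proofs are given in full in the appendix.

**Theorem 5.** *Let $\mathcal R$ be commutative or cancellative.*

1. *If $\mathcal R$ is uniformly periodic, then it admits reuse.*
2. *Otherwise, for all $n\ge1$, every polynomial that agrees with $Z_n$ on $R^n$ has degree at least $2^n-1$. Hence every SRTM computing $\mathrm{Zim}$ takes at least $2^n-1$ steps on inputs of length $n$.*

Part 2 follows from Lemma 2 and the next proposition by setting all variables equal.

**Proposition 6.** *Let $\mathcal R$ be commutative or cancellative and let $N\ge1$. If $x^N=P(x)$ holds on $R$ for some polynomial $P$ of degree less than $N$, then $\mathcal R$ is uniformly periodic.*

The difficulty is that $P$ may contain constants. Applying the identity lowers the degree in $x$, but creates ever higher powers of these constants. We show that they generate a finite semiring.

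For commutative $\mathcal R$, part 1 is short. We expand the rounds from last to first and reduce exponents after each expansion. In a noncommutative ring the occurrences of a result cannot be collected, and we need another method. We interpolate the computation modulo the Jacobson radical and then add correction terms from successive powers of the radical. The coefficients of these terms come from a computation with reuse over $\mathbb Z_m$, to which the commutative case applies. The expansion ends after polynomially many levels because of the following bound.

**Proposition 7.** *For all $1\le a<b$ there is a polynomial $L$ with the following property. If a ring is generated by $n$ elements and satisfies $x^a=x^b$, then its Jacobson radical $J$ satisfies $J^{L(n)}=0$.*

## 5 On Semirings that Are Neither Commutative nor Cancellative

By Theorem 5, all finite commutative semirings and all finite rings admit reuse. This does not extend to all finite semirings.

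Let $B$ consist of six binary relations on $\{1,2\}$: the empty relation, the identity $\mathrm{id}$, and the singletons $[ij]=\{(i,j)\}$. Take composition as multiplication and intersection as addition. Distributivity holds because all six relations are partial injections. Adjoining a new element $0$, neutral for addition and absorbing for multiplication, gives a semiring $\mathcal B_7$. It satisfies $x+x=x$ and $x^2=x^3$.

**Theorem 8.** *Over $\mathcal B_7$, every polynomial that agrees with $Z_n$ has degree at least $2^n-1$. Hence $\mathcal B_7$ does not admit reuse.*

A classification of all finite semirings would have to resolve an open question about Boolean circuits. Let $G$ be the alternating group $A_5$, and let $G^\flat=G\cup\{0,\infty\}$. The element $0$ is neutral for addition, $x+x=x$, and two distinct nonzero elements have sum $\infty$. Multiplication extends that of $G$, with $0$ absorbing everything and $\infty$ absorbing every nonzero element.

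**Theorem 9.** *If $G^\flat$ admits reuse, then $\mathrm P$ is contained in nonuniform $\mathrm{NC}^1$. If it does not, then $\mathrm P$ is not contained in $\mathrm P$-uniform $\mathrm{NC}^1$.*

## 6 Consequences for Fagin's Theorem and for Complete Problems

**Weighted recursion.** Formulas of $\mathrm{wESO}[\mathcal R]$ are built from Boolean first-order formulas, constants and weighted atoms $W(\bar x)$ by $\oplus$, $\otimes$, $\bigoplus x$, $\bigotimes x$ and $\bigoplus X$. By [1, Theorem 12], this logic captures $\mathrm{NP}_\infty(\mathcal R)$ over ordered structures.

We take the Boolean layer to be first-order, since the proof in [1] evaluates that layer deterministically. That proof uses a Boolean $\exists X$ to define addition of tuples. This use can be replaced by a sum over the unique relation satisfying the recursion equations of addition.

**Definition 10.** The logic $\mathrm{wESO}^{\mathrm{rec}}[\mathcal R]$ also has formulas $[\mathrm{rec}\,V(\bar x).\varphi](\bar y)$, where $V$ is a new weighted predicate that may occur in $\varphi$. The values $V(\bar a)$ are defined in lexicographic order: $V(\bar a)$ is the value of $\varphi$ at $\bar a$ when $V$ is read as $0$ on all tuples not yet treated. The value of the formula is $V(\bar y)$.

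**Theorem 11.** *Let $\mathcal R$ be commutative or cancellative. Then $\mathrm{wESO}^{\mathrm{rec}}[\mathcal R]$ captures $\mathrm{NP}_\infty(\mathcal R)$ over ordered structures, in every vocabulary, if and only if $\mathcal R$ is uniformly periodic. All the failures, and also the failure over $\mathcal B_7$, are witnessed by one sentence with a single unary weighted input predicate and no second-order quantifier.*

**Queries with views.** Unions of conjunctive queries have $\mathrm{NP}_\infty(\mathcal R)$-complete combined complexity [1, Theorem 23]. The next natural language is nonrecursive Datalog with the semantics of [9]. For fixed $k\ge0$, let $\mathrm{NRD}_k(\mathcal R)$ be the following problem. The input is a weighted database and a nonrecursive program whose head predicates have arity at most $k$. The output is the label of its nullary goal.

**Theorem 12.** *Let $\mathcal R$ be commutative and $k\ge0$. If $\mathcal R$ is uniformly periodic, then $\mathrm{NRD}_k(\mathcal R)$ is $\mathrm{NP}_\infty(\mathcal R)$-complete under Karp s-reductions. Otherwise, every SRTM for it needs $2^n$ steps on some program with $O(n)$ rules of constant length and a one-fact database.*

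**The size of the Cook–Levin reduction.** The completeness proof for $\mathrm{SAT}(\mathcal R)$ in [1, Theorem 20] uses a computation tableau. Classically, the tableau can be replaced by a formula of quasilinear size. Over semirings this improvement is not always possible. The size of a formula is its number of nodes.

**Theorem 13.** *Let $\mathcal R$ be commutative. Let $T(n)\ge n$ be polynomially bounded and computable in time polynomial in $n$.*

1. *Every function computed by an SRTM in time $T$ has a Karp s-reduction to $\mathrm{SAT}(\mathcal R)$ with formulas of size $O(T^2)$. If $\mathcal R$ is uniformly periodic, size $O(T\log T)$ suffices.*
2. *The function $(r_1,\dots,r_n)\mapsto\sum_i r_i^{\,n}$ is computed by an SRTM in time $O(n\log n)$. If $\mathcal R$ is not uniformly periodic, every Karp s-reduction from it to $\mathrm{SAT}(\mathcal R)$ needs formulas of size at least $n^2$.*

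## 7 Conclusion

Badia et al. exclude reuse because it permits repeated squaring. For commutative and for cancellative semirings, our results show that this is the only obstruction. If any one power $x^N$ can be computed with fewer than $N$ readings of $x$, then all of $\mathrm{NP}^*_\infty(\mathcal R)$ can be simulated in polynomial time. The semiring $\mathcal B_7$ shows that in general there are other obstructions.

**Outlook.** We do not know whether uniform periodicity is necessary for reuse over semirings that are neither commutative nor cancellative. We also leave open whether the quasilinear bound of Theorem 13 holds for uniformly periodic noncommutative rings.

## A Appendix

We use standard facts about a finite ring $S$. Its Jacobson radical $J$ is nilpotent, $S/J$ is a product of matrix rings over finite fields, and a decomposition of $1$ into orthogonal idempotents lifts from $S/J$ to $S$. If $S$ has a faithful simple module, then $S$ is simple and has only one simple module up to isomorphism.

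### A.1 The lower bound

The *symmetric identity of degree $N$* is
$$\sum_{\sigma\in\mathrm{Sym}(N)}z_{\sigma(1)}\cdots z_{\sigma(N)}=0. \tag{A.1}$$
When subtraction is available, it follows from any identity $x^N=P(x)$ with $\deg P<N$. To see this, substitute $x=\sum_{i\in I}z_i$, multiply by $(-1)^{N-|I|}$, and sum over all $I\subseteq\{1,\dots,N\}$. Exactly the terms that contain every $z_i$ survive, and $P$ contributes none.

**Lemma 14 (Shirshov).** *Let $1\le N\le M$, put $K=M^2+M$, and let $L_M(\ell)=MK\ell^K$. Consider a ring, possibly without $1$, that satisfies (A.1). Every word of length at least $L_M(\ell)$ in $\ell$ given elements equals an integer linear combination of words of the same length, each containing the $M$-th power of a nonempty word.*

*Proof.* We use induction on the lexicographic order of words of a fixed length. Suppose that $w$ contains no $M$-th power. Cut it into blocks of length $K$. Some block occurs $N$ times.

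In this block, consider the factors of length $M^2$ starting at positions $1,\dots,N$. They are pairwise distinct. Otherwise one of them would have a period less than $M$ and would begin with an $M$-th power. Sort them as $v_1>\dots>v_N$, and take $v_t$ from the $t$-th copy of the block. This gives $w=w_0w_1\cdots w_N$, where $w_t$ begins with $v_t$ for $t\ge1$.

For $\sigma\ne\mathrm{id}$, the word $w_0w_{\sigma(1)}\cdots w_{\sigma(N)}$ is smaller than $w$. By (A.1), $w$ equals minus the sum of these words. ∎

**Lemma 15.** *Let $S$ be a finitely generated cancellative semiring, where we allow $0=1$. If $S$ satisfies $x^N=P(x)$ for a polynomial $P$ over $S$ of degree less than $N$, then $S$ is a finite ring.*

*Proof.* Computing in the ring of differences, we find that (A.1) holds in $S$. Setting all $z_i=1$ gives $N!=0$, so $S$ is a ring.

Choose a finite generating set that contains the constants of $P$. Let $u$ be a nonempty word in the generators and put $v=u^{N+1}$. Then $v^N=P(v)$ is a sum of words of length at most $(N-1)|v|+N<N|v|$. So every word that contains an $M$-th power, where $M=N(N+1)$, is a sum of shorter words. By Lemma 14, words of bounded length generate the additive group of $S$. Since $N!=0$, this group is finite. ∎

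**Proof of Proposition 6.** Suppose first that $\mathcal R$ is cancellative. In the semiring of all maps $R\to R$ with pointwise operations, take the subsemiring generated by the identity map and the constants of $P$. It is cancellative and satisfies $x^N=P(x)$, so it is finite by Lemma 15. Hence two positive powers of the identity map coincide.

Now let $\mathcal R$ be commutative. Write $P(x)=\sum_{i<N}c_ix^i$, and let $S$ be the subsemiring generated by the $c_i$. It suffices to show that $S$ is finite. Indeed, every map $x\mapsto x^k$ on $R$ has the form $\sum_{i<N}s_ix^i$ with $s_i\in S$, so two of these maps then coincide.

Identify $u,v\in S$ if $u+t=v+t$ for some $t\in S$. This is a congruence with cancellative quotient, and the quotient is finite by Lemma 15. Therefore:

$(*)$ For every sequence $u_1,u_2,\dots$ in $S$ there are $j<l$ and $t\in S$ with $u_j+t=u_l+t$.

Write $u\preceq v$ if $u+w=v$ for some $w\in S$. This preorder is compatible with both operations. Substituting $x=1$ gives $\sum_ic_i=1$, so every product of the $c_i$ is $\preceq1$. Thus every $t\in S$ satisfies $t\preceq k$ for some natural number $k$.

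*There are finitely many natural numbers in $S$.* By $(*)$ we have $j+t=l+t$ for some natural numbers $j<l$ and some $t\in S$. With $t\preceq k$ we obtain $j+k=l+k$ in $S$.

*Each coefficient $c$ of $P$ has finitely many powers.* Choose $c'\in S$ with $c+c'=1$. Put $h=c^{N-1}$ and $z=c'h$. The powers of $c$ decrease with respect to $\preceq$, so
$$h=\sum_{i<N}c_ih\preceq\sum_{i<N}c_ic^i=c^N=ch.$$
Consequently $h\preceq c^jh$ for all $j$. Also $h+z\preceq ch+z=h$. By induction $h+kz\preceq h$ for all natural numbers $k$, and therefore
$$h+uz\preceq h\qquad\text{for all }u\in S. \tag{A.2}$$

Let $u_j=1+c+\dots+c^{j-1}$. Iterating $h=ch+z$ gives $h=c^jh+u_jz$. By $(*)$ there are $j<l$ and $t$ with $u_j+t=u_l+t$; call this element $u$. Then
$$c^jh+uz=h+tz=c^lh+uz. \tag{A.3}$$
By (A.2), there is $w$ with $h+uz+w=h$. Both $c^jh$ and $c^lh$ have $h$ as a summand, so adding $uz+w$ changes neither. Adding $w$ to (A.3) therefore gives $c^jh=c^lh$.

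By commutativity there are thus only finitely many products of the $c_i$. Each has finitely many multiples, so $S$ is finite. ∎

### A.2 The simulation over commutative semirings

We first fix notation for all the simulations. Take $f,g,s$ as in Definition 3, an SRTM for $g$, and an input $w$. Write $s$ for $s(|w|)$. Let $X$ contain one variable for each input value and for each constant of the machine, including $0$ and $1$.

Each run in round $j$ spells a word over $X\cup\{Y_1,\dots,Y_{j-1}\}$, where $Y_i$ stands for $y_i$. Let $F_j$ be the formal sum of these words, with multiplicities. To *draw from $F_j$* is to simulate one run nondeterministically and write down its word without emitting it. This takes polynomial time and needs only the pattern of $w$.

Define $f_j\in\mathbb N\langle X\rangle$ by $f_j=F_j(X,f_1,\dots,f_{j-1})$. If $\mathrm{ev}$ denotes evaluation at the actual values of the variables, then $y_j=\mathrm{ev}(f_j)$.

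**Proof of Theorem 5(1) for commutative $\mathcal R$.** Let $x^a=x^b$ hold. The machine stores a commutative monomial in $X\cup\{Y_1,\dots,Y_s\}$ with all exponents below $b$. Initially this is $Y_s$. For $j=s,\dots,1$ it does the following.

1. Remove the factor $Y_j^e$, where $e<b$ is the current exponent of $Y_j$.
2. Draw $e$ words from $F_j$ independently and multiply them into the monomial.
3. While some exponent is at least $b$, decrease it by $b-a$.

Finally it emits the remaining monomial in $X$.

Consider the sum, over all partial runs, of the value of the stored monomial. It is initially $y_s$. Steps 1 and 2 together preserve it by distributivity. Step 3 preserves it because the identity holds for all elements of $R$, including the $y_i$. There are fewer than $bs$ draws, so the time is polynomial. ∎

### A.3 The simulation over cancellative semirings

Let $S$ be a finitely generated ring satisfying $x^a=x^b$, with radical $J$. It is finite by Lemma 15. A nilpotent element $z$ of $S$, or of a quotient of $S$, satisfies $z^a=0$, because $z^a(1-z^{b-a})=0$ and the second factor is a unit.

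If $\mathrm{Mat}_k(\mathbb F_q)$ is a factor of $S/J$, then scalars show that $q\le b$, and a nilpotent Jordan block shows that $k\le a$. So each factor has at most $b^{a^2}$ elements. Its simple module has dimension at most $ab$ over a prime field $\mathbb F_p$ with $p\le b$.

**Proof of Proposition 7.** Let $S$ have $n$ generators. Lift the identity elements of the simple factors of $S/J$ to orthogonal idempotents $e_1,\dots,e_r$ with sum $1$. Then $e_iSe_j\subseteq J$ for $i\ne j$. The number $r$ may be exponential in $n$. Put $C=b^{2a^2}$ and $\ell_0=C^2(n+2C^2)$.

*Step 1: modulo $e_iJ^2e_j$, the additive group $e_iJe_j$ has a generating set $G_{ij}$ with at most $\ell_0$ elements.*

Let $I=J^2+\sum_{l\ne i,j}Se_lS$. Then $e_iIe_j\subseteq e_iJ^2e_j$, since $e_iSe_l$ and $e_lSe_j$ lie in $J$. Put $S'=S/I$ and let $J'$ be the image of $J$. We have $J'^2=0$ and $|S'/J'|\le C$.

Choose representatives for the cosets of $J'$, including $0$ and $1$. Consider the generators of $S'$, the sums of two representatives and the products of two representatives. From each, subtract the representative of its coset. This gives a set $D\subseteq J'$ with $|D|\le n+2C^2$.

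Modulo the ideal generated by $D$, the representatives form a subring that contains the generators. This ideal therefore has index at most $|S'/J'|$, and so it equals $J'$. Since $J'^2=0$, the group $J'$ is generated by the at most $\ell_0$ elements $\sigma d\sigma'$, where $d\in D$ and $\sigma,\sigma'$ are representatives. Lift these elements to $J$, and multiply by $e_i$ on the left and $e_j$ on the right. As $e_iIe_j\subseteq e_iJ^2e_j$, the resulting set $G_{ij}$ is as required.

*Step 2: a nonzero product of elements of the sets $G_{ij}$ involves at most $a$ indices.*

In a nonzero product $z_1\cdots z_k$, adjacent indices must match. So $z_t\in G_{i_{t-1}i_t}$ for some sequence $i_0,\dots,i_k$. Suppose that the indices at positions $t_0<\dots<t_a$ are distinct. For $1\le\nu\le a$, let $w_\nu=z_{t_{\nu-1}+1}\cdots z_{t_\nu}$. By orthogonality, $w_\nu w_{\nu'}=0$ unless $\nu'=\nu+1$. Hence
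$$w_1\cdots w_a=(w_1+\dots+w_a)^a=0,$$
since the sum lies in $J$. This contradicts $z_1\cdots z_k\ne0$.

*Step 3: the bound.* By Steps 1 and 2, a nonzero product uses at most $a^2\ell_0$ distinct elements of $\bigcup G_{ij}$. The ring $J$ satisfies $x^a=0$, and hence (A.1) with $N=a$. By Lemma 14 with $M=a$, every such product of length $L(n):=L_a(a^2\ell_0)$ is zero.

The set $\bigcup G_{ij}$ generates $J$ additively modulo $J^2$, so these products generate $J^{L(n)}$ modulo $J^{L(n)+1}$. Thus $J^{L(n)}=J^{L(n)+1}$. Since $J$ is nilpotent, $J^{L(n)}=0$. ∎

For the rest of this subsection, let $\mathcal R$ be cancellative and satisfy $x^a=x^b$. Then the integer $m=2^b-2^a$ is zero in $\mathcal R$, so $\mathcal R$ is a ring. In the notation of A.2, put $n=|X|$ and $A=\mathbb Z\langle X\rangle$. Let $S=\mathrm{ev}(A)$, let $J$ be its radical, and put $L=L(n)$.

To *emit* $F\in A$ is to run a subroutine whose run weights sum to $\mathrm{ev}(F)$. A sum is emitted by branching, and a product by emitting its factors from left to right. An integer is reduced modulo $m$ and emitted as a constant.

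Consider the irreducible representations $\alpha\colon A\to\mathrm{Mat}_d(\mathbb F_p)$ with $p\le b$ prime and $d\le ab$. Store each as the list of matrices $\alpha(x)$ for $x\in X$. Let $\mathcal A$ contain the lexicographically first member of each conjugacy class. Membership in $\mathcal A$ is decidable in polynomial time, since there are only constantly many subspaces and conjugating matrices to try. By our bounds on the factors of $S/J$,
$$\alpha(F)=0\text{ for all }\alpha\in\mathcal A\quad\Longrightarrow\quad\mathrm{ev}(F)\in J. \tag{A.4}$$

Let $\tilde\alpha\colon A\to\mathrm{Mat}_d(\mathbb Z)$ be the homomorphism obtained by lifting the entries of each $\alpha(x)$ to $\{0,\dots,p-1\}$. Let $\mathcal T$ be the set of triples $\tau=(\alpha,i,j)$, where $\alpha\in\mathcal A$ and $(i,j)$ is a matrix position. Put $\lambda_\tau(F)=\tilde\alpha(F)_{ij}$.

**Lemma 16 (Interpolation).** *There are $E_\tau\in A$, for $\tau\in\mathcal T$, that can be emitted in polynomial time given $\tau$, such that the map $\rho(F)=\sum_\tau\lambda_\tau(F)E_\tau$ satisfies*
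$$\mathrm{ev}(\rho(1))=1\qquad\text{and}\qquad\mathrm{ev}(\rho(F)-F)\in J\quad\text{for all }F\in A.$$

*Proof.* Let $C'=b^{2(ab)^2}$. Call an element of $A$ *small* if it is a sum of at most $C'$ words of length at most $C'$. There are polynomially many small elements.

If a homomorphism on $A$ has an image of size at most $C'$, then each of its values is attained at a small element. Indeed, the prefixes of a shortest word with a given image have distinct images. The same holds for the partial sums of a shortest sum of words, and minus signs are not needed in a finite ring.

Each $\alpha(A)$ is a finite ring with a faithful simple module. Hence $\ker\alpha$ is a maximal ideal, and it determines $\alpha$ up to conjugacy. For distinct $\alpha,\beta\in\mathcal A$, there is therefore $t\in A$ with $\alpha(t)=1$ and $\beta(t)=0$. Applying the previous paragraph to $(\alpha,\beta)$, we may take $t$ small.

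Let $t_\alpha$ be the product, in a fixed order, of all small $t$ with $\alpha(t)=1$. Then $\alpha(t_\alpha)=1$, and $\beta(t_\alpha)=0$ for all other $\beta\in\mathcal A$.

For each of the finitely many possible rings $\alpha(A)$, fix a linear projection $\pi$ of $\mathrm{Mat}_d(\mathbb F_p)$ onto it. For $\tau=(\alpha,i,j)$, let $q_\tau$ be the first small element with $\alpha(q_\tau)=\pi(U_{ij})$, where $U_{ij}$ is the matrix unit. Define
$$\rho_0(F)=\sum_{\tau=(\alpha,i,j)}\lambda_\tau(F)\,t_\alpha q_\tau.$$
For each $\beta\in\mathcal A$, with its projection $\pi$, we get $\beta(\rho_0(F))=\pi(\beta(F))=\beta(F)$. So $\mathrm{ev}(\rho_0(F)-F)\in J$ by (A.4).

In particular, $\mathrm{ev}(\rho_0(1))$ lies in $1+J$. It is a unit, so its $(b-a)$-th power is $1$. Thus $E_\tau=\rho_0(1)^{b-a-1}t_\alpha q_\tau$ has both stated properties. A formula for $t_\alpha q_\tau$ can be constructed in polynomial time, and $\rho_0(1)$ is emitted by branching over $\mathcal T$. ∎

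For $\tau=(\alpha,i,j)$ and $x\in X$, put
$$\Delta_{\tau,x}=E_\tau\,x-\sum_l\tilde\alpha(x)_{jl}\,E_{(\alpha,i,l)}.$$
Let $\Theta$ be the set of sequences $\theta=(\tau_0,z_1,\tau_1,\dots,z_k,\tau_k)$ with $0\le k<L$, $\tau_t\in\mathcal T$ and $z_t\in X$. Put
$$H_\theta=\Delta_{\tau_0,z_1}\cdots\Delta_{\tau_{k-1},z_k}E_{\tau_k}.$$
Given $\theta$, this product can be emitted in polynomial time.

**Lemma 17 (Expansion).** *For each $\theta\in\Theta$ one can compute in polynomial time a homomorphism $\mu_\theta$ from $A$ to integer matrices of dimension at most $abL$, and a matrix position, with the following property. If $c_\theta(F)$ is the entry of $\mu_\theta(F)$ at that position, then*
$$\mathrm{ev}(F)=\sum_{\theta\in\Theta}c_\theta(F)\,\mathrm{ev}(H_\theta)\qquad\text{for all }F\in A.$$

*Proof.* By linearity it suffices to treat a word $w\in X^*$. Write $\doteq$ for equality after applying $\mathrm{ev}$. For a word $u$ and a letter $x$, put $\delta(u,x)=\rho(u)x-\rho(ux)$. Lemma 16 gives $\mathrm{ev}(\delta(u,x))\in J$. Since $\tilde\alpha(ux)=\tilde\alpha(u)\tilde\alpha(x)$, we also have
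$$\delta(u,x)=\sum_\tau\lambda_\tau(u)\,\Delta_{\tau,x}.$$

The sum of $\delta(u,x)v$ over all factorizations $w=uxv$ telescopes to $\rho(1)w-\rho(w)$. Therefore
$$w\doteq\rho(w)+\sum_{w=uxv}\delta(u,x)\,v.$$
Apply this equation again to each suffix $v$, and continue. Terms with $L$ factors $\delta$ vanish by Proposition 7. We obtain
$$w\doteq\sum_{k<L}\ \sum_{w=u_0z_1u_1\cdots z_ku_k}\delta(u_0,z_1)\cdots\delta(u_{k-1},z_k)\,\rho(u_k),$$
where the $z_t$ are letters and the $u_t$ are possibly empty words. Expanding $\delta$ and $\rho$ turns this into a combination of the $H_\theta$. The coefficient of $H_\theta$ is
$$\sum_{\substack{u_0,\dots,u_k\\ w=u_0z_1u_1\cdots z_ku_k}}\ \prod_{t=0}^k\lambda_{\tau_t}(u_t). \tag{A.5}$$

Write $\tau_t=(\alpha_t,i_t,j_t)$. For $x\in X$, let $\mu_\theta(x)$ be the block matrix with diagonal blocks $\tilde\alpha_0(x),\dots,\tilde\alpha_k(x)$. Whenever $x=z_t$, its block $(t-1,t)$ has a $1$ at position $(j_{t-1},i_t)$. All other entries are $0$.

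Take the entry of $\mu_\theta(w)$ in row $i_0$ of block $0$ and column $j_k$ of block $k$. Expand it as a sum over index paths, and group the paths by the $k$ positions at which they change block. The result is (A.5). ∎

**Proof of Theorem 5(1) for cancellative $\mathcal R$.** We have to emit $f_s$. Branch over $\theta\in\Theta$, with one branch for each $\theta$. Then emit the integer $c_\theta(f_s)$, followed by $H_\theta$. This is correct by Lemma 17.

It remains to emit $c_\theta(f_s)$ in polynomial time. We have
$$\mu_\theta(f_j)=F_j\bigl(\mu_\theta(X),\mu_\theta(f_1),\dots,\mu_\theta(f_{j-1})\bigr).$$
An SRTM over $\mathbb Z_m$ can compute one entry of this matrix from the entries of the earlier matrices. It draws a word from $F_j$, guesses an index path with the required endpoints, and emits the entries along that path. There are at most $s(abL)^2$ entries in all.

So the map that sends the input pattern and $\theta$ to $c_\theta(f_s)\bmod m$ is in $\mathrm{NP}^*_\infty(\mathbb Z_m)$. By A.2 it is in $\mathrm{NP}_\infty(\mathbb Z_m)$. Its input consists of letters only. Replacing the constants of its machine by their images under $\mathbb Z_m\to\mathcal R$ gives the required subroutine. ∎

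### A.4 The two finite semirings

**Proof of Theorem 8.** Let $P$ agree with $Z_n$, and delete all monomials that contain the constant $0$. At least one monomial $u$ remains. On inputs from $B$, its value lies in $B$. This value contains the value of $Z_n$, because addition is intersection.

Set all variables to $\mathrm{id}$. The product of the constants of $u$ then contains $\mathrm{id}$, which forces each constant to be $\mathrm{id}$. So $u$ is a word in the variables. Let $d_k$ be the number of occurrences of $x_k$ in it.

Fix $k$. Set $x_i=\mathrm{id}$ for $i<k$, set $x_k=[12]$, and set $x_i=[21]$ for $i>k$. After deleting $x_1,\dots,x_{k-1}$, the word $Z_n$ alternates between $x_k$ and later variables, and it begins and ends with $x_k$. So its value is $[12]$, and $u$ has this value as well.

A product of factors $[12]$ and $[21]$ equals $[12]$ only if it has exactly one more factor of the first kind. Hence $d_k=1+\sum_{i>k}d_i$ for every $k$. Thus $d_k=2^{n-k}$, and $u$ has degree $2^n-1$. ∎

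**Proof of Theorem 9.** By the theorem of Maurer and Rhodes [13], every function $G^k\to G$ is given by a word in the variables and constants from $G$. Inverses are not needed, as $G$ is finite. Encode the two bits by two fixed elements of $G$.

Suppose that $G^\flat$ admits reuse. Take a language in P and polynomial-time constructible circuits for it. Replace each gate by a word for its Boolean function. Evaluating the resulting circuits is a function in $\mathrm{NP}^*_\infty(G^\flat)$ that maps $G^n$ into $G$. By Lemma 2, it is given by a polynomial of degree $n^{O(1)}$.

Delete the monomials that contain the constant $0$. A sum of nonzero elements lies in $G$ only if every summand equals it. So one monomial computes the function on all of $G^n$, and its constants lie in $G$. Multiplying its factors along a balanced tree gives Boolean circuits of depth $O(\log n)$. This proves the first claim.

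For the second claim, assume that P is contained in P-uniform $\mathrm{NC}^1$. We show that $G^\flat$ admits reuse. A *straight-line program* $\Pi$ is a list of named words, each over $X$ and earlier names, with one name distinguished. It expands to a word over $X$.

*Shortening a program.* The value of $\Pi$ under an assignment $X\to G$ is computable in polynomial time. So we can construct logarithmic-depth circuits for its bits, with $\Pi$ hardwired. Replace the gates, and the conversions between $G$ and bits, by Maurer–Rhodes words. Unfolding gives a word of polynomial length.

In this word, replace by $1$ every variable that is absent from the expansion of $\Pi$. Append $x^{60}$ for every variable $x$ that is present. The result agrees with $\Pi$ under every assignment into $G^\flat$. Both have value $0$ if a present variable is $0$. Otherwise both have value $\infty$ if a present variable is $\infty$. In the remaining case they agree by construction.

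*Guessing a program.* Use the notation of A.2 and names $(j,r)$ with $j\le s$ and $r\in G^\flat$. In order of increasing $j$, either leave $(j,r)$ undefined or define it as follows: draw a word from $F_j$, and replace each occurrence of a variable $Y_i$ by some defined name $(i,r')$. Finally distinguish a defined name $(s,r)$, shorten the program, and emit the resulting word. Discard a run if a required name does not exist.

Every completed guess expands to a monomial of $f_s$. Conversely, fix the input values. By induction on $j$, there is a guess in which $(j,r)$ is defined and has value $r$ whenever some monomial of $f_j$ has value $r$. So the completed guesses take exactly the same set of values as the monomials of $f_s$. Since addition is idempotent, the output is $y_s$. ∎

### A.5 Proofs for Section 6

**Proof of Theorem 11.** Let $\mathcal R$ be uniformly periodic. By [1, Theorem 12], every function in $\mathrm{NP}_\infty(\mathcal R)$ is definable. For the converse we use induction on formulas, with free variables and free weighted predicates as part of the input. The constructs of $\mathrm{wESO}$ are handled as in [1]: sums by branching and products by sequential evaluation.

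A recursion of arity $k$ on a structure with $n$ elements takes $n^k$ rounds, and one more round selects the required value. Each round simulates the machine for $\varphi$ on an input assembled from the original input, earlier results and zeros. So the recursion defines a function in $\mathrm{NP}^*_\infty(\mathcal R)$, which equals $\mathrm{NP}_\infty(\mathcal R)$ by Theorem 5.

For the negative claims, let $\psi(x)=\mathrm{first}(x)\oplus\bigoplus z.\,(\mathrm{succ}(z,x)\otimes V(z))$, and consider
$$\bigoplus y.\ \mathrm{last}(y)\otimes\bigl[\mathrm{rec}\,V(x).\ \psi(x)\otimes W(x)\otimes\psi(x)\bigr](y).$$
On a structure with elements $a_1<\dots<a_n$, its value is $Z_n(W(a_1),\dots,W(a_n))$. The encodings of all these structures have the same pattern, of length polynomial in $n$. By Lemma 2 and Theorem 5(2) or Theorem 8, no polynomial-time SRTM computes this value. ∎

**Proof of Theorem 12.** Hardness already holds for conjunctive queries [1, Theorem 23]. There are polynomially many ground head atoms. The label of each is a sum, over rule instances, of products of labels of body atoms. Treating one ground atom per round, in dependency order, shows that $\mathrm{NRD}_k(\mathcal R)\in\mathrm{NP}^*_\infty(\mathcal R)$. Theorem 5(1) gives the first claim.

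For the second claim, take a single fact $W(d)$ with label $r$, and the rules
$$q_0\leftarrow W(x),\qquad q'_j\leftarrow q_j,\qquad q_{j+1}\leftarrow q_j,q'_j\qquad(0\le j<n).$$
The label of $q_n$ is $r^{2^n}$. Lemma 2 and Proposition 6 give the bound. ∎

**Proof of Theorem 13.** For part 1, encode each run by a unique padded string of $O(T)$ bits. Let $X$ name the input values and the constants, including $0$ and $1$. Suppose that a Boolean circuit checks whether a string encodes a run on the given pattern, and also computes some indicator bits.

Introduce a propositional variable for each input and each gate of the circuit. Write the correctness of each gate as a sum of mutually exclusive products of literals. Multiply these constraints together with the validity bit. The product is $1$ for exactly one assignment per run, and $0$ for all other assignments. It remains to multiply by an expression for the weight of the run and to sum over all variables.

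In general, use the tableau circuit of size $O(T^2)$. Let it compute bits $v_{t,x}$ saying that step $t$ has weight $x$, where padding steps have weight $1$. The weight of the run is $\bigotimes_t\bigoplus_{x\in X}(v_{t,x}\otimes x)$, an expression of size $O(nT)$.

If $x^a=x^b$ holds, it suffices to count how often each weight is used, with counts reduced to $\{0,\dots,b-1\}$. A deterministic multitape machine can check the run and maintain these counts in $O(T)$ steps, since the count for an input value fits into its tape cell. By [14], a deterministic multitape computation of length $O(T)$ has polynomial-time constructible circuits of size $O(T\log T)$. Let $v_{x,e}$ say that the reduced count of $x$ is $e$. The weight of the run is $\bigotimes_{x\in X}\bigoplus_{e<b}(v_{x,e}\otimes x^e)$, an expression of size $O(n)$.

For part 2, the machine carries a binary counter along the input to determine $n$. It carries the counter back and stops nondeterministically at some position $i$. There it counts down from $n$, emitting $r_i$ each time. This takes $O(n\log n)$ steps.

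Now apply a Karp s-reduction to $n$ distinct names that do not denote constants. Suppose that the $i$-th name labels $d_i$ leaves of the resulting formula. Set all other nonconstant names to $0$. The formula has only sum quantifiers, so it becomes a polynomial of degree at most $d_i$ that agrees with $r_i^{\,n}$ on $R$. Proposition 6 gives $d_i\ge n$ for every $i$. Hence the formula has at least $n^2$ leaves. ∎
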